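# Exact minimax perturbation constants for randomly oriented low-rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qi, Wang and Shao bounded the Ky Fan error of the truncated SVD of a perturbed rank-$r$ matrix with constant $3$, and proved a minimax lower bound with constant $1/2$. We find the optimal constants for $d\times d$ signals whose singular vectors are uniformly random, as in their simulations. The noise is arbitrary but independent of those vectors. For $r=o(d)$, the minimax constant in the Ky Fan $k$-norm is asymptotically $\min\{k,2r\}/\min\{k,r\}$. For fixed $r$ and $d\to\infty$, the worst-case constant of the truncated SVD is $1.0764\ldots$ when $k=1$ and $2$ when $k\ge2$. In the same limit, the minimax constant in the Schatten-$q$ norm is $2^{1/q}$, the truncated SVD attains it if and only if $q\le8$, and the best constant in the $\sin\Theta$ bound is $1$.

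**Keywords:** truncated SVD; Ky Fan norm; Schatten norm; minimax lower bound; $\sin\Theta$ distance

**Mathematics Subject Classification:** 15A42, 15B52, 62C20

## 1. Introduction

Suppose that we observe
$$\hat A=A+E\in\mathbb R^{d_1\times d_2},\qquad A=U\Sigma_rV^T,$$
where $A$ has rank $r$ and $\Sigma_r=\operatorname{diag}(a_1,\dots,a_r)$. Here $U\in\mathbb O_{d_1,r}$ and $V\in\mathbb O_{d_2,r}$ have orthonormal columns. Let $\hat\sigma_i,\hat u_i,\hat v_i$ be the singular values and vectors of $\hat A$, and let $\hat U,\hat V$ collect the first $r$ vectors. We write $M_r$ for a rank-$r$ truncated SVD of $M$, with ties broken arbitrarily, and put $P_U=UU^T$, $P_U^\perp=I-P_U$.

A symmetric gauge function $\Phi$ on finitely supported sequences defines a unitarily invariant norm $\|M\|_\Phi=\Phi(\sigma_1(M),\sigma_2(M),\dots)$. Examples are the Ky Fan norm $\|M\|_{(k)}=\sum_{i\le k}\sigma_i(M)$, the Schatten norm $\|M\|_q$ and the spectral norm $\|M\|$.

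The classical theory [5, 13] concerns singular subspaces. For the matrix itself, Luo, Han and Zhang [7] proved $\|\hat A_r-A\|_q\le C\|E_r\|_q$, with $C=(2^q+1)^{1/q}$ for $q\le2$, $C=\sqrt5$ for $2\le q<\infty$ and $C=2$ for $q=\infty$. Their minimax lower bound has constant $2^{1/q-1}$. Qi, Wang and Shao [10] obtained the constants $3$ and $1/2$ for Ky Fan norms.

The examples that attain these upper bounds align $E$ with $A$. The simulations in [10], however, draw $U$ and $V$ uniformly and independently of a noise matrix that has both a spike and a bulk. We ask how far the constants can be improved for such signals when nothing else is assumed about the noise.

Random matrix theory gives the limiting error for fixed signal strengths, provided the noise spectrum converges and has no outliers [1]. Optimal shrinkage in that setting is studied in [6, 8, 11], and bounds for specific random noise appear in [9, 12]. Our question requires the worst case over all noise spectra and signal strengths. This includes noise outliers and ties at the truncation level.

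We begin with a deterministic bound. As in the blockwise analyses [3, 9], it separates out the $r\times r$ block $U^TEV$, but it needs no gap condition.

**Theorem 1.1.** *For every rank-$r$ matrix $A$, every $E$ and every $\Phi$,*
$$\|P_{\hat U}^\perp A\|_\Phi\le\|E_r\|_\Phi+\|U^TEV\|_\Phi,\qquad \|\hat A_r-A\|_\Phi\le2\|E_r\|_\Phi+\|U^TEV\|_\Phi .$$

**Remark 1.1.** Since $\|U^TEV\|_\Phi\le\|E_r\|_\Phi$, this contains Lemma 2.3 and Theorem 1.1 of [10]. For $0\le c\le1$, take $A=(1+c)I_r\oplus0$ and $E=(-cI_r)\oplus(1+\varepsilon)I_r$. As $\varepsilon\downarrow0$, both bounds become equalities in the nuclear norm. The case $c=1$ is essentially the example in [7].

The remaining results concern the **random orientation model**: $d_1=d_2=d\ge2r$, the matrices $U,V$ are independent and uniform on $\mathbb O_{d,r}$, and $\Sigma_r,E$ are deterministic and unknown. Random noise independent of $(U,V)$ is covered by conditioning. For an estimator $\tilde A=\tilde A(\hat A)$, put
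$$\mathcal R_\Phi(\tilde A)=\sup_{\Sigma_r,\ \|E_r\|_\Phi\le1}\mathbb E\|\tilde A-A\|_\Phi,\qquad \mathcal R^*_\Phi=\inf_{\tilde A}\mathcal R_\Phi(\tilde A).$$
The constraint is placed on $E_r$, as in [7] and in the upper bounds of [10].

**Theorem 1.2.** *In the random orientation model, for every $\Phi$, every $\tau>0$ and every estimator,*
$$\sup_{\Sigma_r,\ E^TE=\tau^2I}\mathbb E\|\tilde A-A\|_\Phi\ge\Big(1-\frac rd\Big)\tau\|I_{2r}\|_\Phi. \tag{1.1}$$
*With $c_k=(k\wedge2r)/(k\wedge r)$, we have*
$$\Big(1-\frac rd\Big)c_k\le\mathcal R^*_{(k)}\le\Big(1+\frac32\sqrt{\frac rd}\Big)c_k. \tag{1.2}$$
*The upper bound is achieved by $\hat A$ if $k<2r$ and by $\hat A_r$ if $k\ge2r$.*

**Remark 1.2.** The lower bounds remain valid when the adversary also chooses $U$ and $V$. For the constraint on $E_r$, they therefore improve the constants $1/2$ and $2^{1/q-1}$ to $(1-r/d)c_k$ and $(1-r/d)2^{1/q}$.

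The worst case for the truncated SVD is described by the functions
$$\lambda_\pm(x)=\sqrt{\frac{x^2}4+\frac{1-x^2}{1+x^2}}\pm\frac x2,\qquad 0\le x\le1.$$
For comparison, when $d>2r$ we use the estimator
$$\check A=\sum_{l\le r}\eta(\hat\sigma_l)\hat u_l\hat v_l^T,\qquad \eta(z)=\Big(\frac1{d-2r}\sum_{j>2r}\frac z{z^2-\hat\sigma_j^2}\Big)^{-1},$$
with $\eta(\hat\sigma_{2r+1})=0$. This is the operator norm shrinker of Gavish and Donoho [6], with the noise spectrum estimated from the data as in [8].

**Theorem 1.3.** *Fix $r$ and $\Phi$, and write $e_i=\sigma_i(E)$. There is a sequence $\varepsilon_d\to0$ such that, in the random orientation model, for all $\Sigma_r$ and $E$,*
$$\mathbb E\|\hat A_r-A\|_\Phi\le\max_{x\in[0,1]^r}\Phi\big(e_1\lambda_+(x_1),e_1\lambda_-(x_1),\dots,e_r\lambda_+(x_r),e_r\lambda_-(x_r)\big)+\varepsilon_de_1, \tag{1.3}$$
$$\mathbb E\|\check A-A\|_\Phi\le\Phi(e_1,e_1,\dots,e_r,e_r)+\varepsilon_de_1. \tag{1.4}$$
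*If $E$ is orthogonal, the supremum over $\Sigma_r$ of the left side of (1.3) converges to the maximum on the right.*

Thus, among noise matrices with $\|E\|\le1$, orthogonal ones are asymptotically least favorable in every unitarily invariant norm. By (1.1) and (1.4), $\check A$ is asymptotically minimax over this class in each of these norms.

**Theorem 1.4.** *Fix $r$ and let $d\to\infty$ in the random orientation model.*

1. *For fixed $k$, $\mathcal R^*_{(k)}\to c_k$. The risk $\mathcal R_{(k)}(\hat A_r)$ tends to $\max_x\lambda_+(x)=1.0764\ldots$ if $k=1$, and to $2$ if $k\ge2$. Hence $\hat A_r$ is asymptotically minimax if and only if $k\ge2r$.*
2. *For $1\le q\le\infty$, $\mathcal R^*_q\to2^{1/q}$ and*
$$\mathcal R_q(\hat A_r)\to C_q:=\max_{0\le x\le1}\big\|(\lambda_+(x),\lambda_-(x))\big\|_{\ell^q}.$$
*We have $C_q=2^{1/q}$, so that $\hat A_r$ is asymptotically minimax, if and only if $q\le8$.*

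Section 3 gives the corresponding bounds for singular subspaces.

## 2. Proofs

### 2.1. Auxiliary lemmas

**Lemma 2.1.** *Let $Q$ project onto a leading $r$-dimensional left singular subspace of $B$, and let $P$ be any orthogonal projection of rank $r$. Then*
$$\|(I-Q)PB\|_\Phi\le\|(I-P)QB\|_\Phi .$$

*Proof.* Adding zero rows, assume that $B$ has at least $2r$ rows. Let $\Theta$ be the diagonal matrix of principal angles between the two ranges, and put $C=\cos\Theta$, $S=\sin\Theta$. Choose orthonormal bases $X_1$ of the range of $Q$ and $X=X_1C+WS$ of the range of $P$, where $W^TW=I$ and $W^TX_1=0$. The two matrices in the statement have the same nonzero singular values as $SX^TB$ and $SX_1^TB$, respectively.

Put $t=\sigma_r(B)$. Then $X_1^TBB^TX_1=t^2I+YY^T$ for some $Y$. Also $X_1^TBB^TW=0$ and $W^TBB^TW\preceq t^2I$. Hence $X^TBB^TX\preceq t^2I+CYY^TC$, and
$$\|SX^TB\|_\Phi\le\|[tS,\ CSY]\|_\Phi,\qquad \|SX_1^TB\|_\Phi=\|[tS,\ SY]\|_\Phi .$$
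Finally,
$$[tS,\ CSY]=\operatorname{Re}\big(e^{\mathrm i\Theta}\,[tS,\ SY]\operatorname{diag}(e^{-\mathrm i\Theta},I)\big),$$
and taking the real part does not increase $\|\cdot\|_\Phi$. □

**Lemma 2.2.** *In the random orientation model, $\mathbb E\|U^TEV\|_\Phi\le3\sqrt{r/d}\,\|E_r\|_\Phi$.*

*Proof.* Condition on $V$ and write $EV=WY$ with $W\in\mathbb O_{d,r}$. Then $\|U^TEV\|_\Phi\le\|W^TU\|\,\|E_r\|_\Phi$.

Realize $U$ as the polar factor of a standard Gaussian $d\times r$ matrix $\Gamma$. It is independent of $\Gamma^T\Gamma$, and $\|W^TU\|\sigma_r(\Gamma)\le\|W^T\Gamma\|$. Gordon's bounds [4] give $\mathbb E\sigma_r(\Gamma)\ge\sqrt d-\sqrt r$ and $\mathbb E\|W^T\Gamma\|\le2\sqrt r$. Therefore
$$\mathbb E\|W^TU\|\le\min\Big\{1,\frac{2\sqrt r}{\sqrt d-\sqrt r}\Big\}\le3\sqrt{r/d}.\qquad\square$$

The lower bounds combine orthogonal invariance, used for denoising in [11], with the reflection behind the $\sin2\Theta$ theorem [5]. Put $J_L=2P_{\hat U}-I$ and $J_R=2P_{\hat V}-I$ if $\hat\sigma_r>\hat\sigma_{r+1}$, and $J_L=J_R=I$ otherwise. Note that $J_L\hat AJ_R=\hat A$.

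**Lemma 2.3.** *Let $E=\tau O$, where $O$ is Haar orthogonal and independent of $(U,V)$. Then $(\hat A,A)$ and $(\hat A,J_LAJ_R)$ have the same law.*

*Proof.* Pairs of orthogonal matrices act on $Z=(\hat A,A)$ by left and right multiplication, and this action preserves the law of $Z$. The map $\iota(Z)=(\hat A,J_LAJ_R)$ commutes with the action and sends each point into its own orbit. For an independent Haar element $g$, it follows that
$$\iota(Z)\overset d=\iota(gZ)=g\,\iota(Z)\overset d=gZ\overset d=Z.\qquad\square$$

The next lemma decouples the signal components. Its error term does not depend on $\Sigma_r$.

**Lemma 2.4.** *Fix $r$, let $d\to\infty$, and suppose $\|E\|\le1$. Put $\tau=e_r$. In suitable random orthonormal bases on the left and right,*
$$A=\bigoplus_{i=1}^ra_iuu^T\oplus0,\qquad E=\Big(\bigoplus_{i=1}^rT\oplus N\Big)+\Delta,$$
*where $\|\Delta\|\to0$ in probability, uniformly in $E$ and $\Sigma_r$. Moreover:*

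- *$N\succeq0$, and its $r$ largest eigenvalues are $e_1,\dots,e_r$;*
- *$T=\begin{pmatrix}0&X\\X&0\end{pmatrix}$ and $u=\begin{pmatrix}w\\0\end{pmatrix}$, where $X=\operatorname{diag}(s_\ell)$, $0\le s_\ell\le\tau$ and $|w|=1$;*
- *the Wasserstein distance between $\mu=\sum_\ell w_\ell^2\delta_{s_\ell}$ and the empirical singular value distribution of $E$ tends to zero.*

*If $E$ is orthogonal then $X=1$, and if $\operatorname{rank}E\le r$ then $X=0$.*

*Proof.* By invariance, take $E=\operatorname{diag}(e_1,\dots,e_d)$. Let $L=\lceil\sqrt d\rceil$, and form $E'$ by rounding each $e_j$ with $j>r$ down to a multiple of $1/L$. Group these indices by rounded value and keep the groups with at least $2r$ elements. Denote their values, sizes and coordinate projections by $s_\ell$, $n_\ell$ and $\Pi_\ell$. Then $n=\sum n_\ell=d-O(L)$.

Let $Z=[U,V]$ and $p_\ell=n_\ell/d$. Each entry of $Z^T\Pi_\ell Z-p_\ell I_{2r}$ has mean zero and variance at most $2p_\ell/d$. Let $Z_\ell\in\mathbb O_{d,2r}$ be a polar factor of $\Pi_\ell Z$ with columns in the range of $\Pi_\ell$. Then
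$$\mathbb E\|\Pi_\ell Z-\sqrt{p_\ell}Z_\ell\|_F^2\le p_\ell^{-1}\mathbb E\|Z^T\Pi_\ell Z-p_\ell I\|_F^2\le8r^2/d.$$
There are at most $L+1$ groups, and the omitted rows of $Z$ have expected squared norm $O(L/d)$. Put $w_\ell=\sqrt{n_\ell/n}$ and $[U_0,V_0]=\sum w_\ell Z_\ell$. This matrix has orthonormal columns, and $\mathbb E\|Z-[U_0,V_0]\|_F^2=O(L/d)$.

Moving one column at a time by plane rotations gives orthogonal $R_1,R_2$ with $R_1U_0=U$, $R_2V_0=V$ and $\|R_j-I\|\to0$ in probability. Thus $R_1^TAR_2=U_0\Sigma_rV_0^T$ and $\|R_1^TER_2-E'\|\to0$ in probability.

For each $i\le r$, the columns $i$ and $r+i$ of all the $Z_\ell$ span an invariant subspace of $E'$, and these $r$ subspaces are orthogonal. On the $i$th one, $E'=X\oplus X$, and the $i$th columns of $U_0,V_0$ are $(w,0)$ and $(0,w)$. Exchanging the two halves of the right basis gives the stated block. Let $N$ be the restriction of $E'$ to the orthogonal complement of these subspaces. That complement contains the first $r$ coordinate vectors, so $N$ has the required eigenvalues. □

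For $z>\tau$, put
$$G(z)=u^T(z-T)^{-1}u=\int\frac z{z^2-s^2}\,d\mu(s).$$
The equation $aG(\rho)=1$ below is the outlier equation of [1], where orthogonal noise is also worked out as an example. The lemma shows that this example is extremal.

**Lemma 2.5.** *Let $a>0$ and let $\rho$ be the largest eigenvalue of $B=auu^T+T$. Then $\rho\ge a$, and the other eigenvalues lie in $[-\tau,\tau]$. Suppose $\rho>\tau$, and let $\xi$ be a corresponding unit eigenvector with $\xi^Tu=\cos\vartheta\ge0$. Then*
$$(\rho-T)\xi=a\cos\vartheta\,u,\qquad aG(\rho)=1,\qquad \rho\sin\vartheta\le\tau. \tag{2.1}$$
*Moreover:*

1. *the two singular values of $\rho\xi\xi^T-auu^T$ are at most $\tau\lambda_+(x)$ and $\tau\lambda_-(x)$ for some $x\in[0,1]$;*
2. *those of $a\xi\xi^T-auu^T$ are at most $\tau$.*

*If $X=\tau>0$, then $a=\rho-\tau^2/\rho$, and equality holds in the first assertion with $x=\tan\vartheta=\tau/\rho$.*

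*Proof.* The first statements follow from $u^TTu=0$ and interlacing. The two identities in (2.1) follow from the eigenvector equation. The case $\tau=0$ is trivial, so let $\tau>0$.

Put $\delta=\rho-a$. Since $G(\rho)\le\rho/(\rho^2-\tau^2)$, we have $0\le\delta\le\tau^2/\rho$. Also
$$\delta^2\cos^2\vartheta+\rho^2\sin^2\vartheta=|T\xi|^2\le\tau^2.$$
This gives $\rho\sin\vartheta\le\tau$. It also gives assertion 2, where both singular values equal $a\sin\vartheta$.

The matrix in assertion 1 has trace $\delta$, and its two eigenvalues have product $-p$, where
$$p=\rho a\sin^2\vartheta\le\rho(\rho-\delta)\frac{\tau^2-\delta^2}{\rho^2-\delta^2}=\frac{\tau^2-\delta^2}{1+\delta/\rho}\le\frac{\tau^2-\delta^2}{1+\delta^2/\tau^2}.$$
Its singular values are $\sqrt{\delta^2/4+p}\pm\delta/2$, so we may take $x=\delta/\tau$. If $X=\tau$, then $B=\begin{pmatrix}a&\tau\\ \tau&0\end{pmatrix}$, $\delta=\tau^2/\rho$, and both bounds on $p$ are equalities. □

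For $f$ with $f(0)=0$, let $f(B)$ be obtained by applying $f$ to the singular values of $B$. The last lemma adapts a standard Frobenius norm argument (see [2]).

**Lemma 2.6.** *If $f$ is $K$-Lipschitz and $f(B),f(B')$ have rank at most $n$, then $\|f(B)-f(B')\|_F\le K\sqrt{2n}\,\|B-B'\|$.*

*Proof.* Extend $f$ to an odd function. Let $\mathcal B,\mathcal B'$ be the symmetric dilations of $B,B'$, with orthonormal eigenbases $(x_i)$ and $(y_j)$. Then
$$|x_i^T(f(\mathcal B)-f(\mathcal B'))y_j|\le K|x_i^T(\mathcal B-\mathcal B')y_j|.$$
The left side vanishes outside $2n$ rows and $2n$ columns. Summing squares gives $2\|f(B)-f(B')\|_F^2\le4nK^2\|B-B'\|^2$. □

### 2.2. Proof of Theorem 1.1

*Proof.* Write $A=P_U\hat AP_V-P_UEP_V$. By Lemma 2.1,
$$\|P_{\hat U}^\perp A\|_\Phi\le\|P_{\hat U}^\perp P_U\hat A\|_\Phi+\|U^TEV\|_\Phi\le\|P_U^\perp P_{\hat U}\hat A\|_\Phi+\|U^TEV\|_\Phi .$$
Now $P_U^\perp P_{\hat U}\hat A=P_U^\perp\hat AP_{\hat V}=P_U^\perp EP_{\hat V}$. This matrix has rank at most $r$, and its singular values are bounded by those of $E$. The first inequality follows. The second follows from the identity $\hat A_r-A=P_{\hat U}E-P_{\hat U}^\perp A$, as in [7, 10]. □

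### 2.3. Proof of Theorem 1.2

*Proof.* Take $\Sigma_r=aI_r$ with $a>2\tau$, so that $\hat\sigma_r>\hat\sigma_{r+1}$, and average over $E=\tau O$. Lemma 2.3 and the triangle inequality give
$$\mathbb E\|\tilde A-A\|_\Phi\ge\tfrac12\mathbb E\|A-J_LAJ_R\|_\Phi=\tfrac12\mathbb E\|E-J_LEJ_R\|_\Phi=\mathbb E\|P_{\hat U}EP_{\hat V}^\perp+P_{\hat U}^\perp EP_{\hat V}\|_\Phi .$$
As $a\to\infty$, $P_{\hat U}\to P_U$ and $P_{\hat V}\to P_V$. The last matrix is bounded, and its limit has the singular values $\tau b_1,\dots,\tau b_r$, each twice, where $b_i^2=1-\sigma_i^2(U^TOV)$.

By convexity and symmetry of $\Phi$, the norm of the limit is at least $\tau\|I_{2r}\|_\Phi\,r^{-1}\sum b_i$. Since $b_i\ge b_i^2$ and $\mathbb E\|U^TOV\|_F^2=r^2/d$, we obtain (1.1). The choice $\tau=1/(k\wedge r)$ gives the lower bound in (1.2).

For $k<2r$, we have $\|\hat A-A\|_{(k)}=\|E\|_{(k)}\le c_k\|E_r\|_{(k)}$. For every $k$, Theorem 1.1 and Lemma 2.2 give
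$$\mathcal R_{(k)}(\hat A_r)\le2+3\sqrt{r/d}. \tag{2.2}$$
Since $c_k=2$ for $k\ge2r$, this completes the proof. □

### 2.4. Proof of Theorem 1.3

*Proof.* **Step 1: reduction to a deterministic sequence.** Both estimators are exact when $E=0$, so scale to $e_1=1$. Write either one as
$$\tilde A=\sum_{l\le r}h(\hat\sigma_l)\hat u_l\hat v_l^T,$$
with $h(z)=z$ or $h=\eta$. Weyl's inequality gives $\hat\sigma_{2r+1}\le\tau=e_r$. Also $0\le\eta(z)\le z$ and $z-\eta(z)\le\hat\sigma_{2r+1}$. Hence $\tilde A-A$ has rank at most $2r$ and spectral norm at most $3$.

Suppose that (1.3) or (1.4), with $\varepsilon_d$ replaced by a fixed $\varepsilon>0$, fails along a sequence $d\to\infty$. By boundedness, the error exceeds the main term by $\varepsilon/2$ with probability bounded away from zero. We can therefore choose such realizations for which $\|\Delta\|\to0$ in Lemma 2.4. It suffices to show that, along a subsequence, their errors are at most the main term plus $o(1)$.

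In the bases of that lemma,
$$\hat A=B_0+\Delta,\qquad B_0=B_1\oplus\dots\oplus B_r\oplus N,\qquad B_i=a_iuu^T+T.$$
Let $u_i$ be the copy of $u$ in block $i$, and let $\rho_i,\xi_i,\vartheta_i$ be as in Lemma 2.5. Let $\zeta_1,\dots,\zeta_r$ be orthonormal eigenvectors of $N$ for $e_1,\dots,e_r$. Every singular value of $B_0$ above $\tau$ is one of the $\rho_i$ or $e_j$. Pass to a subsequence on which $a_i,\rho_i,e_i,\hat\sigma_i$ converge in $[0,\infty]$ for all $i\le r$, and denote limits by bars.

**Step 2: the separated components.** Let $\nu$ be either $\mu$ or the empirical distribution of $(\hat\sigma_j)_{j>2r}$. Both are supported on $[0,\tau]$, and by interlacing their Wasserstein distance tends to zero. We have
$$z-\Big(\int\frac{z\,d\nu(s)}{z^2-s^2}\Big)^{-1}=\frac{K(z)}{1+K(z)/z},\qquad K(z)=\int\frac{zs^2}{z^2-s^2}\,d\nu(s).$$
For any fixed $c>0$, the last integrand is bounded and Lipschitz on $z\ge\bar\tau+c$, $0\le s\le\bar\tau+c/2$. So on $[\bar\tau+c,\infty)$, the functions $z-\eta(z)$ and $z-1/G(z)$ are uniformly bounded and Lipschitz for large $d$, and their difference tends uniformly to zero.

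In particular, $\eta(\rho_i)=a_i+o(1)$ whenever $\bar\rho_i>\bar\tau$. For such $i$, Lemma 2.5 bounds the two singular values of
$$D_i=h(\rho_i)\xi_i\xi_i^T-a_iu_iu_i^T$$
by $\tau\lambda_\pm(x_i)$ for the truncated SVD, and by $\tau+o(1)$ for $\check A$.

Put $\theta=\min\{1,\lim\hat\sigma_r\}$. The block $N$ ensures that $\theta\ge\bar\tau$. Define
$$\mathcal I=\{i:\bar\rho_i>\theta\},\qquad \mathcal J=\{j\le r:\bar e_j>\theta\},\qquad n=|\mathcal I|+|\mathcal J|.$$
Then $n\le r$, and $\hat\sigma_l\to\theta$ for $n<l\le r$. Apply Lemma 2.6 to $h$ multiplied by a Lipschitz cutoff just above $\theta$. This gives, in spectral norm,
$$\tilde A-A=F+F'+o(1), \tag{2.3}$$
where
$$F=\sum_{i\in\mathcal I}D_i+\sum_{j\in\mathcal J}h(e_j)\zeta_j\zeta_j^T,\qquad F'=\sum_{n<l\le r}h(\hat\sigma_l)\hat u_l\hat v_l^T-\sum_{i\notin\mathcal I}a_iu_iu_i^T.$$
For $i\notin\mathcal I$ we have $a_i\le\rho_i\le\theta+o(1)$.

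**Step 3: the components at the truncation level.** We claim that, after possibly enlarging $\mathcal I$ and adjusting $F'$, the decomposition (2.3) has the following properties, with $m=r-|\mathcal I|\ge|\mathcal J|$:

- (a) $\operatorname{rank}F'\le2m-|\mathcal J|$ and $\|F'\|\le\theta+o(1)$;
- (b) $FF'\to0$ and $F'F\to0$;
- (c) $\bar e_m\ge\theta$ if $m\ge1$.

If $\lim\hat\sigma_r>1$, then $m=0$ and $F'=0$, so the claim holds. Otherwise we use the relation
$$(B_0\mp\theta)(\hat u_l\pm\hat v_l)\to0\qquad(n<l\le r), \tag{2.4}$$
which holds because $B_0$ is symmetric and $\|\Delta\|\to0$.

*Case 1: $\theta>\bar\tau$.* The values $a_i=1/G(\rho_i)$ with $\bar\rho_i=\theta$ differ by $o(1)$. Changing $A$ and $\Delta$ by $o(1)$ while keeping $\hat A$ fixed, we make them equal. The corresponding blocks are then identical and may be mixed by any orthogonal transformation. Put
$$\mathcal S=\operatorname{span}\{\xi_i:\bar\rho_i=\theta\},\qquad \mathcal Z=\operatorname{span}\{\zeta_j:\bar e_j=\theta\}.$$
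Since $B_0\succeq-\tau I$, (2.4) shows that $\hat u_l-\hat v_l\to0$ and that $\hat u_l$ is within $o(1)$ of $\mathcal S\oplus\mathcal Z$. Thus the first sum in $F'$ is $h(\theta)P_{\mathcal Y}+o(1)$, where $\mathcal Y\subset\mathcal S\oplus\mathcal Z$ has dimension $r-n$.

After mixing the identical blocks, $\mathcal Y\cap\mathcal S$ is spanned by some of the $\xi_i$. Move these indices into $\mathcal I$, and let $\mathcal Y'$ be the orthogonal complement of $\mathcal Y\cap\mathcal S$ in $\mathcal Y$. Then (2.3) holds with
$$F'=h(\theta)P_{\mathcal Y'}-\sum_{i\notin\mathcal I}a_iu_iu_i^T,\qquad \dim\mathcal Y'=m-|\mathcal J|.$$
This is a difference of two positive semidefinite matrices of norm at most $\theta+o(1)$, which gives (a). The matrices $F$ and $F'$ act on orthogonal subspaces, which gives (b). Finally, $\mathcal Y'$ projects injectively into $\mathcal Z$, so $m\le|\mathcal J|+\dim\mathcal Z$. This is (c).

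*Case 2: $\theta=\bar\tau$.* Here (c) and the rank bound are immediate. For $y=\hat u_l-\hat v_l$, (2.4) gives
$$0\le y^TAy\le y^TB_0y+\tau|y|^2=o(1).$$
Hence $u_i^T\hat u_l-u_i^T\hat v_l\to0$ whenever $\bar a_i>0$. Terms with $\bar a_i=0$ contribute only $o(1)$ to $F'$.

The nonzero singular values of a product $Z_1HZ_2^T$ are those of $(Z_1^TZ_1)^{1/2}H(Z_2^TZ_2)^{1/2}$. Therefore replacing every $\hat v_l$ in $F'$ by $\hat u_l$ changes its singular values by $o(1)$. The resulting matrix is again a difference of positive semidefinite matrices of norm at most $\theta+o(1)$. This proves (a).

For (b), it suffices to prove $F(\hat u_l\pm\hat v_l)\to0$. By (2.4), the components of $\hat u_l\pm\hat v_l$ along $\xi_i$ for $i\in\mathcal I$, and along $\zeta_j$ for $j\in\mathcal J$, tend to zero. Fix $i\in\mathcal I$, and let $y$ be the component in block $i$ orthogonal to $\xi_i$. Then $(\tau\mp B_i)y\to0$.

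The matrix $M=\rho_i(\rho_i-T)^{-1}$ is bounded, commutes with $T$ and satisfies $M\succeq I/2$. By (2.1), $Mu$ is parallel to $\xi_i$, so $y^TMu=0$. Consequently
$$0\le\tfrac12y^T(\tau\mp T)y\le y^TM(\tau\mp T)y=y^TM(\tau\mp B_i)y\to0,$$
and $(\tau\mp T)y\to0$. Using (2.1) again,
$$a_i\cos\vartheta_i\,(u^Ty)=-\xi_i^TTy=\mp\tau\,\xi_i^Ty+o(1)=o(1).$$
Since $\sin\vartheta_i\le\tau/\rho_i$ and $\bar\rho_i>\bar\tau$, the cosine is bounded away from zero. Thus $D_iy=-a_i(u^Ty)u\to0$, which proves (b).

**Step 4: conclusion.** The matrices $F=F^T$ and $F'$ have bounded ranks and norms. Placing them in a space of fixed dimension and taking limits, we see from (b) that the singular values of $F+F'$ are, up to $o(1)$, those of $F$ together with those of $F'$.

Of these, $r-m$ pairs come from the $D_i$. They were bounded in Step 2, and $\tau\le e_j$ for every $j\le r$. The rest consist of $h(e_j)\le e_j$ for $j\le|\mathcal J|$, and at most $2m-|\mathcal J|$ numbers bounded by $e_m+o(1)$. After rearrangement, these are dominated by $(e_1,e_1,\dots,e_m,e_m)$ up to $o(1)$. Since $\lambda_\pm(0)=1$, both (1.3) and (1.4) follow.

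Finally, let $E$ be orthogonal and choose $a_i=x_i^{-1}-x_i$ with $0<x_i<1$. Then $\rho_i=1/x_i>1$, and Lemma 2.6 gives $\hat A_r-A=\sum_iD_i+o(1)$ in probability. By Lemma 2.5, its singular values converge to the numbers $\lambda_\pm(x_i)$. Bounded convergence and continuity in $x$ give the last assertion. □

### 2.5. Proof of Theorem 1.4

*Proof.* For Schatten norms, (1.1) with $\tau=r^{-1/q}$ and (1.4) give $\mathcal R_q^*\to2^{1/q}$. The maximum in (1.3) equals $C_q\|E_r\|_q$, and it is attained asymptotically by multiples of orthogonal matrices. Hence $\mathcal R_q(\hat A_r)\to C_q$. Taking $x=0$ shows that $C_q\ge2^{1/q}$.

Put $y=x^2$ and $p=(1-y)/(1+y)$. From $\lambda_+-\lambda_-=x$ and $\lambda_+\lambda_-=p$, repeated squaring gives
$$\lambda_+^8+\lambda_-^8=y^4+8y^3p+20y^2p^2+16yp^3+2p^4.$$
Therefore, for $0\le y\le1$,
$$(1+y)^4(2-\lambda_+^8-\lambda_-^8)=y^2\big[(12-9y^2)+8y+(12y^3-10y^4)+(4y^5-y^6)\big]\ge0.$$
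By the power mean inequality, $C_q=2^{1/q}$ for all $q\le8$.

Near zero, $\lambda_\pm(x)=1\pm x/2-7x^2/8+O(x^4)$. Hence
$$\lambda_+^q+\lambda_-^q=2+\frac{q(q-8)}4x^2+O(x^4),$$
so $C_q>2^{1/q}$ for $8<q<\infty$.

For $q=\infty$, the maximum of $\lambda_+$ exceeds $1$ and is attained in $(0,1)$. Differentiating $\lambda_+^2-x\lambda_+=p$ at the maximum gives $\lambda_+=4\sqrt y/(1+y)^2$. Substituting back gives $y^3-y^2-9y+1=0$. The only root in $(0,1)$ is $y=0.1099\ldots$, and $C_\infty=1.0764\ldots$. This proves part 2 and settles $k=1$.

The limit of $\mathcal R^*_{(k)}$ follows from (1.2). For $k\ge2$, take $E$ of rank one with $\|E\|=1$, and $\Sigma_r=\operatorname{diag}(2,\dots,2,a)$ with $0<a<1$. Then $T=0$ in Lemma 2.4. By Lemma 2.6, the truncated SVD asymptotically retains the noise component and discards the last signal component. Its error tends to $1+a$. Letting $a\uparrow1$ and using (2.2) gives $\mathcal R_{(k)}(\hat A_r)\to2$. □

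## 3. Perturbation bounds of singular subspaces

Here $\|\sin\Theta(U_1,U_2)\|_{(k)}$ is the sum of the $k\wedge r$ largest sines of the principal angles. It equals $\frac12\|P_{U_1}-P_{U_2}\|_{(2k)}$, so it satisfies the triangle inequality. By transposition, both theorems below also hold for $V$.

### 3.1. Upper bounds

**Theorem 3.1.** *In the random orientation model, for every $k$,*
$$\mathbb E\|\sin\Theta(\hat U,U)\|_{(k)}\le\Big(1+3\sqrt{\frac rd}\Big)\frac{\|E_r\|_{(k)}}{\sigma_r(A)}.$$

*Proof.* Since $P_{\hat U}^\perp U=P_{\hat U}^\perp AV\Sigma_r^{-1}$, we have $\|\sin\Theta(\hat U,U)\|_{(k)}\le\|P_{\hat U}^\perp A\|_{(k)}/\sigma_r(A)$. Apply Theorem 1.1 and Lemma 2.2. □

### 3.2. Lower bounds

**Theorem 3.2.** *Fix $r$, $k$ and $\alpha,\beta>0$, and put $\tau=\beta/(k\wedge r)$. In the random orientation model,*
$$\liminf_{d\to\infty}\ \inf_{\tilde U}\ \sup_{\sigma_r(A)\ge\alpha,\ \|E_r\|_{(k)}\le\beta}\mathbb E\|\sin\Theta(\tilde U,U)\|_{(k)}\ge\frac\beta{\sqrt{\alpha^2+4\tau^2}}.$$

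*Proof.* Take $\Sigma_r=\alpha I_r$ and average over $E=\tau O$. By Lemma 2.3 and the triangle inequality, the risk of any estimator is at least $\frac12\mathbb E\|\sin\Theta(U,J_LU)\|_{(k)}$.

By Lemmas 2.4–2.6, $\hat\sigma_r>\hat\sigma_{r+1}$ with probability tending to one, and all principal angles between $\hat U$ and $U$ converge in probability to $\vartheta$. Here $\tan\vartheta=\tau/\rho$ and $\alpha=\rho-\tau^2/\rho$, so $\tan2\vartheta=2\tau/\alpha$. The eigenvalues of $U^TJ_LU$ then tend to $\cos2\vartheta$. Thus the lower bound tends to $\frac12(k\wedge r)\sin2\vartheta=\beta/\sqrt{\alpha^2+4\tau^2}$. □

**Remark 3.1.** Letting $\beta/\alpha\to0$ shows that no estimator can improve the limiting constant $1$ in Theorem 3.1. Under the condition $\beta\le(k\wedge r)\alpha$ of [10], the lower bound is at least $\beta/(\sqrt5\,\alpha)$. The corresponding constants in [10], valid for every $d\ge2r$, are $2$ and $1/(2\sqrt{10})$.

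## 4. Numerical values

The table compares the limits in Theorem 1.4 with the bounds of [7, 10]. The earlier upper bounds allow the noise to depend on the signal. All entries are evaluated from formulas.

| Norm | Earlier lower bound | Minimax constant | Truncated SVD | Earlier upper bound |
|---|---|---|---|---|
| Spectral | $1/2$ | $1$ | $1.0764\ldots$ | $2$ |
| Ky Fan, $2\le k\le r$ | $1/2$ | $1$ | $2$ | $2$ |
| Ky Fan, $r<k<2r$ | $1/2$ | $k/r$ | $2$ | $3$ |
| Ky Fan, $k\ge2r$ | $1/2$ | $2$ | $2$ | $3$ |
| Frobenius | $1/\sqrt2$ | $\sqrt2$ | $\sqrt2$ | $\sqrt5$ |
| Schatten-$8$ | $2^{-7/8}$ | $2^{1/8}$ | $2^{1/8}$ | $\sqrt5$ |

Theorem 1.2 also applies at finite size. For the nuclear norm with $d=200$ and $r=3$, one of the settings simulated in [10], it places both the minimax constant and that of the truncated SVD in $[1.97,\,2.37]$.

## 5. Conclusions

One of the three copies of $\|E_r\|_{(k)}$ in the bound of [10] can be replaced by $\|U^TEV\|_{(k)}$, which is negligible for randomly oriented square signals when $r=o(d)$. For $k\ge2r$, no estimator can asymptotically improve the remaining constant $2$. For fixed rank, the truncated SVD is also asymptotically minimax in the Schatten-$q$ norm exactly when $q\le8$. We have not determined the sharp constants for rectangular matrices or for $r$ proportional to $d$.
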